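\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HC}{\mathsf{H}}
\newcommand{\Sa}{\mathsf{S}_{N,k}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\erf}{erf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

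\title[Non-colliding spheres via Gross--Pitaevskii bridges]{Sampling Non-Colliding Brownian Spheres\\ via Gross--Pitaevskii Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gross--Pitaevskii bridge of Grau and Henry-Labord\`ere is a Schr\"odinger bridge with a local quadratic running cost, from which one draws independent paths. We ask how many of these paths can pass for a sample from a true interacting system, namely a Poisson cloud of order $N$ Brownian spheres, with capacity of order $1/N$, conditioned not to collide. In dimensions two and three we answer in total variation on path space, for every horizon and every coupling strength. A sample of size about $k$ is indistinguishable from independent bridges exactly when $k=o(N^{1/2})$. It is indistinguishable from independent bridges conditioned to avoid one another exactly when $k=o(N^{2/3})$. We compute the limiting distance in both critical windows. After an explicit tilt of the bridge, the second description holds for all $k=o(N)$ and no further. We also obtain the law of one sphere up to $O(1/N)$ in the plane and $O(\log N/N)$ in space, and a central limit theorem. The proofs rest on the fact that the collision kernel of two Brownian paths is close, in operator norm, to a positive operator.
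\end{abstract}

\maketitle

\section{Introduction}

The classical Schr\"odinger bridge describes a large cloud of independent Brownian particles \cite{Leonard}. Grau and Henry-Labord\`ere \cite{GH} add a running cost that depends on the density, and they use the optimal diffusion as a generative model. Their main nonlinear example is the Gross--Pitaevskii cost $\frac\kappa2\int m^2$. They also discuss linear bridges confined to a domain, among them Dyson's non-colliding particles on the line \cite[Appendix H.1]{GH}.

Both examples describe repulsion, the first through a density and the second path by path. In dimension $d\ge2$ Brownian points never meet, so Dyson's constraint has to be imposed on small spheres. The theory of the dilute Bose gas \cite{LSY3,LSY2} suggests that $N$ non-colliding spheres of capacity $\kappa/N$ should have the Gross--Pitaevskii density. A generative model produces more than a density, however. It produces independent paths, and the spheres are not independent. \emph{How many independent Gross--Pitaevskii bridges can pass for a sample of non-colliding spheres, and what gives them away?}

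The usual tools do not settle this. The interaction is a hard constraint, and the relative entropy of the gas with respect to independent bridges is of order $N$ (Remark~\ref{rem:entropy}). Tree expansions, including the branching representation of \cite{GH}, need a smallness condition on the horizon, the coupling or the potentials.

This paper makes three contributions, for $d\in\{2,3\}$ and with no smallness condition.
\begin{enumerate}
\item We describe in total variation a random sample of $o(N)$ spheres. The unobserved spheres act on it only through a deterministic potential. This yields three sharp thresholds for the sample size, $N^{1/2}$, $N^{2/3}$ and $N$, with exact profiles at the first two (Theorem~\ref{thm:main}).
\item For the whole gas we obtain the one-path law, the logarithm of the probability of no collision up to $O(1)$ for $d=2$ and $O(\log N)$ for $d=3$, and Gaussian fluctuations (Theorem~\ref{thm:gas}).
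\item We prove that the collision operator on Wiener space converges in norm to a positive operator, and we turn this into a closed equation for the gas (Sections~\ref{sec:operator} and~\ref{sec:gas}).
\end{enumerate}

\subsection{Related work}

\paragraph{Interacting Schr\"odinger bridges.}
The Schr\"odinger problem for particles with a smooth mean-field drift was introduced in \cite{BCGL}, and chaoticity for mean-field Schr\"odinger problems is studied in \cite{Turnpike}. For local costs, the description by two potentials goes back to \cite{Gueant}. We use it in the form given in \cite{GH}.

\paragraph{Hard spheres and the Gross--Pitaevskii scaling.}
That the effective coupling is a capacity, or scattering length, is due for ground states to Lieb, Seiringer and Yngvason \cite{LSY3,LSY2}. Condensation is proved in \cite{LS}, and the associated stationary diffusion is studied in \cite{MU}. Adams, Bru and K\"onig treat interacting Brownian motions when the horizon tends to infinity first \cite{ABK1}. On a fixed horizon they treat an interaction averaged over two time variables, and they leave the equal-time interaction open \cite[Section 1.4]{ABK2}; see also \cite{AMV}. The capacity also governs spheres that are removed when they collide \cite{Sznitman}, where nothing is conditioned. None of these works describes the joint law of a growing number of conditioned paths.

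\paragraph{The size of chaos.}
For regular and nondegenerate mean-field Gibbs measures, $o(N)$ particles are asymptotically independent in total variation \cite{BZ}, and the optimal error is of order $k/N$ \cite{Lacker}. The threshold $N^{1/2}$ is familiar from sampling without replacement \cite{DF}. Theorem~\ref{thm:main} shows that hard spheres have both features. Independence fails at $N^{1/2}$, and the error $k/N$ returns once collisions inside the sample are accounted for.

\paragraph{Spectral gaps for hard-core gases.}
The Bochner identity that we use is due to Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Kondratiev, Kuna and Ohlerich \cite{KKO} observed that it gives a spectral gap at every activity when the Mayer kernel is positive definite. For graphs, Chen et al.\ \cite{CCCYZ} obtain a gap from the least adjacency eigenvalue, by an argument based on thinning. Proposition~\ref{prop:abstract}(a) is a version of these results, and we include its short proof. The new steps are the verification of its hypothesis on Wiener space and the passage from the gap to the law of a sample.

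\section{Non-colliding spheres and Gross--Pitaevskii bridges}

Fix $d\in\{2,3\}$ and $T,\kappa>0$. Our $\kappa$ is the product $c\kappa$ of \cite{GH}. Let $\Omega=C([0,T];\R^d)$, and write a path as $\gamma=x+w$ with $w_0=0$. Let $P$ be Wiener measure and $R(\dd\gamma)=\dd x\,P(\dd w)$. We write $\mu(f)=\int f\,\dd\mu$, and we identify a finite set of paths with its counting measure.

\subsection{Formulation}

Let $\varphi_T,\bar\varphi_T\ge0$ be bounded measurable functions on $\R^d$, with $\bar\varphi_T$ integrable and neither equal to zero almost everywhere. They define the finite measure
\[
\nu=\psi R,\qquad \psi(\gamma)=\bar\varphi_T(\gamma_0)\,\varphi_T(\gamma_T).
\]

\paragraph{The bridge.}
The Gross--Pitaevskii system of \cite{GH} is
\begin{equation}\label{eq:GP}
\begin{aligned}
\partial_t\varphi+\tfrac12\Delta\varphi&=\kappa\,m(t,\cdot)\,\varphi, &\varphi(T,\cdot)&=\varphi_T,\\
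\partial_t\bar\varphi+\tfrac12\Delta\bar\varphi&=\kappa\,m(T-t,\cdot)\,\bar\varphi,\qquad &\bar\varphi(T,\cdot)&=\bar\varphi_T,
\end{aligned}
\end{equation}
where $m(t,x)=\varphi(t,x)\bar\varphi(T-t,x)$. It has exactly one bounded nonnegative mild solution (Appendix~\ref{app:closure}). Put
\[
V(\gamma)=\kappa\int_0^Tm(t,\gamma_t)\,\dd t,\qquad Q=e^{-V}\nu,\qquad
\cE=\frac\kappa2\int_0^T\!\!\int_{\R^d}m^2\,\dd x\,\dd t .
\]
The measure $Q$ has time marginals $m(t,\cdot)$, so $Q(V)=2\cE>0$. We call $Q$ the \emph{Gross--Pitaevskii bridge}. When $(\varphi_T,\bar\varphi_T)$ are the optimal potentials of \cite[Theorem 2.1]{GH}, it has mass one and is the law of the optimal diffusion $\dd X_t=\nabla\log\varphi(t,X_t)\,\dd t+\dd w_t$. We do not need this normalization.

\paragraph{The spheres.}
For large $N$ define the diameter $a$ and the error scale $\eps$ by
\[
a=e^{-2\pi N/\kappa},\quad \eps=\frac1N\quad(d=2),\qquad\qquad
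a=\frac{\kappa}{4\pi N},\quad \eps=\frac{\log N}{N}\quad(d=3).
\]
The capacity, $2\pi/\log(1/a)$ or $4\pi a$, then equals $\kappa/N$. Two paths \emph{collide}, written $\gamma\sim\gamma'$, if $|\gamma_t-\gamma'_t|\le a$ for some $t\in[0,T]$. A finite set of paths is \emph{admissible} if no two of its members collide. For a finite measure $\lambda\ll R$, let $\Pi[\lambda]$ be the law of the Poisson process with intensity $\lambda$, and let
\[
\HC[\lambda]=\Pi[\lambda](\,\cdot\mid\text{admissible}).
\]
The \emph{gas} is a configuration $\omega$ with law $\HC[N\nu]$. Given that it has $n$ paths, it is the linear Schr\"odinger bridge with potentials $\varphi_T^{\otimes n},\bar\varphi_T^{\otimes n}$ confined to the domain $\{|x_i-x_j|>a\text{ for }i\ne j\}$ of $\R^{dn}$.

\paragraph{The sample.}
For $0<k\le N$ put $\theta=k/N$, and keep each path of the gas independently with probability $\theta$. We denote the law of the retained configuration by $\Sa$. Its mean size is asymptotic to $kQ(\Omega)$.

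Throughout, $\TV$ is the largest difference between the probabilities of an event. Constants $C$, including those implied by $O(\cdot)$, depend only on $d,T,\kappa,\varphi_T,\bar\varphi_T$ unless stated otherwise. We assume that $N$ exceeds such a constant.

\subsection{Main result}

\begin{theorem}[Three thresholds]\label{thm:main}
Let $k=k_N\in(0,N]$, $\theta=k/N$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] \emph{Independent bridges.} If $k/N^{1/2}\to s\in[0,\infty]$, then
\[
\TV\big(\Sa,\Pi[kQ]\big)\longrightarrow1-e^{-s^2\cE}.
\]
\item[(ii)] \emph{Bridges conditioned to avoid one another.} If $k/N^{2/3}\to s\in[0,\infty]$, then
\[
\TV\big(\Sa,\HC[kQ]\big)\longrightarrow\erf\Big(\sqrt{s^3Q(V^2)/8}\Big).
\]
\item[(iii)] \emph{Tilted bridges conditioned to avoid one another.} For every $k\in(0,N]$,
\begin{equation}\label{eq:main}
\TV\big(\Sa,\HC[ke^{\theta V}Q]\big)\le C\Big(\frac kN+\sqrt k\,\eps\Big).
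\end{equation}
If $\theta\in(0,1)$ is fixed, the lower limit of this distance is at least $\theta(1-\theta)/C$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. It uses the propositions of the next two sections.

\begin{remark}[What the sample sees]
We have $e^{\theta V}Q=e^{-(1-\theta)V}\nu$, which is a linear bridge in the external potential $(1-\theta)\kappa m$. So \eqref{eq:main} replaces all unobserved spheres by this potential, simultaneously for $o(N)$ entire paths. The right-hand side of \eqref{eq:main} is $O(k/N)$ once $k\ge1$ in the plane and $k\ge\log^2N$ in space. In (i), the number $s^2\cE$ is the limiting mean number of colliding pairs among the independent bridges. Looking for one such pair is thus an asymptotically optimal test.
\end{remark}

To describe the fluctuations, define the bounded nonnegative operator $A$ on $L^2(Q)$ by
\[
Af(\gamma)=\kappa\int_0^Tm(t,\gamma_t)\,\E_Q[f\mid X_t=\gamma_t]\,\dd t,
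\]
where $X$ is the coordinate process. Note that $A1=V$.

\begin{theorem}[The whole gas]\label{thm:gas}
Let $\omega$ have law $\HC[N\nu]$.
\begin{enumerate}
\item[(a)] The intensity of $\omega$ is $N\rho\,\nu$, where $\|\log\rho+V\|_{L^2(\nu)}\le C\eps$. In particular, $|N^{-1}\E\,\omega(\Gamma)-Q(\Gamma)|\le C\eps$ for every measurable $\Gamma\subset\Omega$.
\item[(b)] With $\KL(q\nu\mid\nu)=\int(q\log q-q+1)\,\dd\nu$,
\[
-\log\Pi[N\nu](\text{admissible})=N\big(\KL(Q\mid\nu)+\cE\big)+O(N\eps).
\]
\item[(c)] For bounded measurable $f$, the variable $N^{-1/2}(\omega(f)-NQ(f))$ converges in law to a centred Gaussian with variance $\langle f,(1+A)^{-1}f\rangle_{L^2(Q)}$.
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:gas} contains the proof.

\begin{remark}[No entropic chaos]\label{rem:entropy}
On admissible configurations, the density of $\HC[N\nu]$ with respect to $\Pi[NQ]$ is $e^{\omega(V)+NQ(\Omega)-N\nu(\Omega)}/\Pi[N\nu](\text{admissible})$. By (a) and (b), the relative entropy is $N\cE+O(N\eps)$. The running cost of the bridge is therefore the entropy stored in the correlations between the spheres.
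\end{remark}

\section{The collision operator}\label{sec:operator}

Write $\chi_\gamma=\one\{\cdot\sim\gamma\}$. For $f\in L^2(R)$, let $m^f_t(y)=\int f(y-w_t+w)\,P(\dd w)$ be the density of the time-$t$ marginal of $fR$. Define
\[
\cK f(\gamma)=N\int\chi_\gamma f\,\dd R,\qquad \cW f(\gamma)=\kappa\int_0^Tm^f_t(\gamma_t)\,\dd t .
\]
The operator $\cW$ is symmetric and maps nonnegative functions to nonnegative functions. Its norm is at most $\kappa T$ on $L^2(R)$ and on $L^\infty(R)$. It is also nonnegative as a quadratic form, because $\langle f,\cW f\rangle_R=\kappa\iint(m_t^f)^2\,\dd x\,\dd t$.

Both operators commute with translations of the path. Let $S(B)=\{y:\min_{t\le T}|y-B_t|\le a\}$ be the Wiener sausage of a path $B$. Then $x+w\sim x'+w'$ if and only if $x'-x\in S(w-w')$. After a Fourier transform in $x$, the operators $\cK$ and $\cW$ therefore act at frequency $\xi$ as integral operators on $L^2(P)$, with kernels
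\[
\cK_\xi(w,w')=N\int_{S(w-w')}e^{\ii\xi\cdot y}\,\dd y,\qquad
\cW_\xi(w,w')=\kappa\int_0^Te^{\ii\xi\cdot(w_t-w'_t)}\,\dd t .
\]

\begin{lemma}[Sausage and occupation measure]\label{lem:sausage}
We have $\sup_{\xi\in\R^d}\|\cK_\xi-\cW_\xi\|_{L^4(P\otimes P)}\le C\eps$.
\end{lemma}

At $\xi=0$ the lemma concerns the volume of the sausage, whose exact fluctuations were found by Le Gall \cite{LeGall}. What we need is the uniformity in $\xi$.

From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$, and
\[
Kf=\cK(\psi f),\qquad Wf=\cW(\psi f),\qquad \tau(\gamma)=N\langle\chi_\gamma,K\chi_\gamma\rangle .
\]
On $L^2(\nu)$ the operator $W$ has the properties just listed for $\cW$, with norm at most $\kappa T\|\psi\|_\infty$. The function $\tau$ counts triangles. It is the $(N\nu)^{\otimes2}$-measure of the pairs of paths that collide with $\gamma$ and with each other.

\begin{proposition}[Collision estimates]\label{prop:collision}
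We have
\[
\|K-W\|_{\mathrm{op}}\le C\eps,\qquad \|\tau\|\le C\eps,\qquad \int\|W\chi_\gamma\|^2\,\nu(\dd\gamma)\le\frac C{N^2}.
\]
\end{proposition}

\noindent The lemma and the proposition are proved in Appendix~\ref{app:collision}.

\section{Hard-core gases with an almost positive kernel}\label{sec:gas}

\subsection{Void probabilities}

Let $\lambda$ be a finite nonatomic measure on a Polish space $E$ with a symmetric measurable relation $\sim$, and define $\HC[\lambda]$ as above. Its partition function is
\[
Z(\lambda)=\sum_{n\ge0}\frac1{n!}\lambda^{\otimes n}(\text{admissible})=e^{\lambda(E)}\,\Pi[\lambda](\text{admissible}).
\]
Let $r_\gamma(\omega)$ be the indicator that $\gamma$ is related to no point of $\omega$, and let $D_\gamma F(\omega)=F(\omega+\gamma)-F(\omega)$. Shifting the index $n$ in the series gives the Georgii--Nguyen--Zessin formula
\begin{equation}\label{eq:GNZ}
\E\sum_{\gamma\in\omega}h(\gamma,\omega-\gamma)=\E\int r_\gamma(\omega)\,h(\gamma,\omega)\,\lambda(\dd\gamma).
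\end{equation}
In particular the intensity of $\HC[\lambda]$ is $(\E r_\gamma)\,\lambda(\dd\gamma)$.

\begin{proposition}[Poincar\'e inequality and void probabilities]\label{prop:abstract}
Let $0\le\delta<1$, and assume that
\begin{equation}\label{eq:positive}
\iint_{\gamma\sim\gamma'}u(\gamma)u(\gamma')\,\lambda(\dd\gamma)\lambda(\dd\gamma')\ge-\delta\int u^2\,\dd\lambda\qquad\text{for all bounded measurable }u.
\end{equation}
Then the following hold under $\HC[\lambda]$.
\begin{enumerate}
\item[(a)] For every square integrable $F$,
\[
(1-\delta)\Var F\le\cD(F):=\E\int r_\gamma\,(D_\gamma F)^2\,\lambda(\dd\gamma).
\]
\item[(b)] For measurable $\Gamma\subset E$, put $\Delta_\Gamma=\lambda^{\otimes2}\{(\gamma,\gamma')\in\Gamma^2:\gamma\sim\gamma'\}$. Then
\[
(1-\delta)\,\E\,\omega(\Gamma)\le-\log\PP\big(\omega(\Gamma)=0\big)\le\E\,\omega(\Gamma)+\tfrac12\Delta_\Gamma .
\]
\end{enumerate}
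\end{proposition}

\noindent See Appendix~\ref{app:abstract} for the proof.

\subsection{A closed equation for the gas}

We return to paths. For measurable $z:\Omega\to[0,2]$ and $\lambda=Nz\nu$, the left-hand side of \eqref{eq:positive} is $N\langle zu,K(zu)\rangle$. Since $W\ge0$, Proposition~\ref{prop:collision} shows that
\begin{equation}\label{eq:delta}
\text{\eqref{eq:positive} holds for }\lambda=Nz\nu,\text{ with }\delta=C\eps\le\tfrac12,\text{ uniformly in }z.
\end{equation}
Define $\rho_z(\gamma)=\E_{\HC[Nz\nu]}\,r_\gamma$ for every $\gamma\in\Omega$, including those with $z(\gamma)=0$.

\begin{proposition}[Self-consistency]\label{prop:closure}
The following hold uniformly in measurable $z,z':\Omega\to[0,2]$.
\begin{enumerate}
\item[(a)] $\|\log\rho_z+W(z\rho_z)\|\le C\eps$.
\item[(b)] If $0<p,q\le1$ have square integrable logarithms, then
\[
\|p-q\|\le\|\log p-\log q\|\le C\,\big\|\log p+W(zp)-\log q-W(zq)\big\| .
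\]
\item[(c)] The equation $q=e^{-W(zq)}$ has a solution $q_z$ with values in $(0,1]$, unique up to $\nu$-null sets. Its logarithm is bounded by $C$, and
\[
\|\log\rho_z-\log q_z\|\le C\eps,\qquad\|\log q_z-\log q_{z'}\|\le C\|z-z'\| .
\]
\item[(d)] For $z\equiv1$ we have $q_1=e^{-V}$, and hence $V=W(e^{-V})$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:closure}. No regularity of $z$ is required. This matters for Theorem~\ref{thm:main}, where $z$ is a multiple of the indicator of the paths that avoid the sample.

\section{Discussion}

Independent Gross--Pitaevskii bridges are an asymptotically exact sampler for $o(N^{1/2})$ non-colliding spheres. Beyond that size they are given away by their own collisions. Conditioning them not to collide counts the repulsion inside the sample twice, and this becomes visible at size $N^{2/3}$. The tilt $e^{\theta V}$ removes the double counting. The unobserved spheres then leave no detectable correlation until the sample is a positive fraction of the gas.

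The results have some limits. The number of spheres is Poisson before conditioning, and we do not treat a fixed number. The potentials are given and bounded, and we do not solve a Sinkhorn system at finite $N$. Dimensions $d\ge4$ are not covered, and we do not claim that the logarithm in $\eps$ is optimal for $d=3$. We report no numerical experiments.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Setting.}
Mark each path of the gas with $1$ if it is retained and with $0$ otherwise. The marked gas is the hard-core gas on $\Omega\times\{0,1\}$ with $\lambda=N\nu\otimes\mathrm{Bernoulli}(\theta)$, for the collision relation that ignores marks. It satisfies \eqref{eq:positive} with the $\delta$ of \eqref{eq:delta}: apply \eqref{eq:delta} to the average of $u$ over the mark, and use Jensen's inequality. Let $\eta$ be the set of retained paths, and put
\[
\bar q=e^{-(1-\theta)V},\qquad z^\eta(\gamma)=(1-\theta)\,r_\gamma(\eta),\qquad
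\HC'=\HC[k\bar q\nu]=\HC[ke^{\theta V}Q].
\]
In Steps 1--3, $\E$ is expectation under $\Sa$ and $\E'$ is expectation under $\HC'$.

\paragraph{Step 1: reduction to one added path.}
Before conditioning, the retained and the discarded paths are independent Poisson processes with intensities $k\nu$ and $(1-\theta)N\nu$. Integrating out the discarded paths gives, for admissible $\eta$,
\[
F(\eta)^2:=\frac{\dd\Sa}{\dd\HC'}(\eta)=\mathrm{const}\cdot Z(Nz^\eta\nu)\prod_{\gamma\in\eta}\bar q(\gamma)^{-1},\qquad F>0.
\]
Now $z^{\eta+\gamma}=z^\eta(1-\chi_\gamma)$, and $Z(Nz(1-\chi_\gamma)\nu)/Z(Nz\nu)=\rho_z(\gamma)$ for every $z$. Hence
\[
\frac{F(\eta+\gamma)^2}{F(\eta)^2}=\frac{\rho_{z^\eta}(\gamma)}{\bar q(\gamma)}\qquad\text{whenever }r_\gamma(\eta)=1 .
\]
Since $\E'F^2=1$, the Cauchy--Schwarz inequality gives
\[
\TV(\Sa,\HC')^2\le\tfrac14\,\E'(F-1)^2\,\E'(F+1)^2=1-(\E'F)^2 .
\]
The right-hand side is the variance of $F$ under $\HC'$. By Proposition~\ref{prop:abstract}(a), and \eqref{eq:delta} with $z=\theta\bar q$,
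\begin{equation}\label{eq:hellinger}
\TV(\Sa,\HC')^2\le2k\,\E\int\big(\sqrt{\rho_{z^\eta}}-\sqrt{\bar q}\,\big)^2\dd\nu\le\frac k2\,\E\,\|\log\rho_{z^\eta}-\log\bar q\|^2 .
\end{equation}

\paragraph{Step 2: the field left by the sample.}
Let $\Xi(\eta)=W\big(r_\cdot(\eta)\,\bar q\big)\in L^2(\nu)$. Then
\[
\log\bar q+W(z^\eta\bar q)=(1-\theta)\big(\Xi(\eta)-V\big).
\]
Parts (a) and (b) of Proposition~\ref{prop:closure}, with $z=z^\eta$, give for every $\eta$
\begin{equation}\label{eq:field}
\|\log\rho_{z^\eta}-\log\bar q\|\le C\big(\eps+\|\Xi(\eta)-V\|\big).
\end{equation}

\paragraph{Step 3: mean and variance of the field.}
Apply Proposition~\ref{prop:abstract}(b) to the marked gas and the set $\Gamma=\{\cdot\sim\gamma\}\times\{1\}$. Its void probability is $\E r_\gamma(\eta)$, its mean count is $\theta K\rho_1(\gamma)$, and $\Delta_\Gamma\le\tau(\gamma)$. Therefore
\[
\big|\log\E r_\gamma(\eta)+\theta K\rho_1(\gamma)\big|\le\delta K\rho_1(\gamma)+\tau(\gamma).
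\]
Propositions~\ref{prop:collision} and~\ref{prop:closure}(c,d) give $\|K\rho_1-V\|\le C\eps$ and $\|\tau\|\le C\eps$. It follows that $\|\E r_\cdot(\eta)-e^{-\theta V}\|\le C\eps$. As $W(e^{-\theta V}\bar q)=V$, we obtain
\[
\|\E\,\Xi-V\|\le C\eps .
\]
Adding a discarded path does not change $\Xi$. Adding a retained path $\gamma$ changes it pointwise by at most $W\chi_\gamma$, because $W$ preserves nonnegative functions and $\bar q\le1$. Apply Proposition~\ref{prop:abstract}(a), for the marked gas, to each coordinate of $\Xi$ in an orthonormal basis, and sum. By Proposition~\ref{prop:collision},
\[
\E\,\|\Xi-\E\,\Xi\|^2\le2k\int\|W\chi_\gamma\|^2\,\nu(\dd\gamma)\le\frac{Ck}{N^2}.
\]
With \eqref{eq:hellinger} and \eqref{eq:field} this yields $\TV(\Sa,\HC')^2\le C(k\eps^2+k^2/N^2)$, which is \eqref{eq:main}.

\paragraph{Step 4: the window $N^{2/3}$.}
If $0\le z\le2\theta$, the equation for $q_z$ and the boundedness of $W$ on $L^\infty$ give $q_z=1-Wz+O(\theta^2)$ uniformly. By Proposition~\ref{prop:closure}(c),
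\begin{equation}\label{eq:small}
\|\rho_z-1+Wz\|\le C(\theta^2+\eps).
\end{equation}
Let $k/N^{2/3}\to s<\infty$. By \eqref{eq:main} we may replace $\Sa$ by $\HC'$. Put $\Lambda(t)=\log\E_{\HC[kQ]}e^{t\theta\eta(V)}$. The logarithm of $\dd\HC'/\dd\HC[kQ]$ is $Y=\theta\eta(V)-\Lambda(1)$.

Tilting $\HC[kQ]$ by $e^{t\theta\eta(V)}$ gives $\HC[Nz_t\nu]$, with $z_t=\theta e^{(t\theta-1)V}$. For $t$ in a compact set and $N$ large we have $z_t\le2\theta$ and $Wz_t=\theta V+O(\theta^2)$. So \eqref{eq:small} gives, uniformly on that compact set,
\[
\Lambda'(t)=k\theta\,Q\big(Ve^{t\theta V}\rho_{z_t}\big)=k\theta\,Q(V)+(t-1)\,k\theta^2Q(V^2)+O(k\theta^3+k\theta\eps).
\]
The error tends to zero and $k\theta^2\to s^3$. With $\sigma^2=s^3Q(V^2)$,
\[
\log\E_{\HC[kQ]}e^{tY}=\Lambda(t)-t\Lambda(1)\longrightarrow\tfrac12\sigma^2(t^2-t).
\]
Thus $Y$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$, and
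\[
\TV(\HC',\HC[kQ])=\E_{\HC[kQ]}(1-e^Y)_+\longrightarrow\erf(\sigma/\sqrt8).
\]

Now let $s=\infty$. Under $\Sa$ the count $\eta(\Omega)$ has mean $k\nu(\rho_1)=kQ(\Omega)+O(k\eps)$. For $z=\theta e^{-V}$, inserting $q_z\ge1/C$ in the equation for $q_z$ gives $q_z\le e^{-\theta V/C}$. Under $\HC[kQ]$ the mean is therefore
\[
kQ(\rho_z)\le kQ(\Omega)-k\theta/C+Ck\eps .
\]
Both variances are $O(k)$ by Proposition~\ref{prop:abstract}(a). Since $\theta/\eps\to\infty$ and $k\theta/\sqrt k\to\infty$, Chebyshev's inequality shows that the distance tends to $1$. This proves (ii).

\paragraph{Step 5: the window $N^{1/2}$.}
Let $k/N^{1/2}\to s<\infty$. By (ii) we may replace $\Sa$ by $\HC[kQ]$, whose distance to $\Pi[kQ]$ is $1-\Pi[kQ](\text{admissible})$. The derivative of $t\mapsto\log Z(tkQ)$ is $kQ(\rho_z)$ with $z=t\theta e^{-V}$. By \eqref{eq:small},
\[
\log\Pi[kQ](\text{admissible})=k\int_0^1Q\big(\rho_{t\theta e^{-V}}-1\big)\,\dd t=-\frac{k\theta}2Q(V)+O(k\theta^2+k\eps)\longrightarrow-s^2\cE .
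\]
For fixed $N$ this probability decreases in $k$, so it tends to zero when $s=\infty$. Since $\Sa$ is carried by admissible configurations, (i) follows in that case too.

\paragraph{Step 6: a positive fraction of the gas.}
Fix $\theta\in(0,1)$ and consider $k^{-1/2}(\eta(\Omega)-kQ(\Omega))$. Under $\Sa$, the count $\eta(\Omega)$ is binomial given $\omega(\Omega)$. By Theorem~\ref{thm:gas}(c), the limit law is a centred Gaussian with variance
\[
v_1=\big\langle1,\big(1-\theta+\theta(1+A)^{-1}\big)1\big\rangle_{L^2(Q)} .
\]
Appendix~\ref{app:gas} proves the central limit theorem for every fixed $z\le1$. For $z=\theta\bar q$ we have $q_z=e^{-\theta V}$ and $zq_z\nu=\theta Q$. Under $\HC'$ the limit is therefore a centred Gaussian with variance $v_2=\langle1,(1+\theta A)^{-1}1\rangle_{L^2(Q)}$. Both variances lie in $[1/C,C]$. Since $A1=V$,
\[
v_1-v_2=\theta(1-\theta)\big\langle V,(1+A)^{-1}(1+\theta A)^{-1}V\big\rangle_{L^2(Q)}\ge\theta(1-\theta)/C .
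\]
The masses that the two limit laws give to $[-1,1]$ thus differ by at least $\theta(1-\theta)/C$. This completes the proof of (iii). \qed

\section{Proof of Theorem \ref{thm:gas}}\label{app:gas}

Part (a) follows from \eqref{eq:GNZ} and Proposition~\ref{prop:closure}(c,d), with $\rho=\rho_1$.

\paragraph{Step 1: the partition function.}
Take $z\equiv s\in[0,1]$. Then
\[
\frac{\dd}{\dd s}\log Z(Ns\nu)=N\nu(\rho_s)=N\nu(q_s)+O(N\eps).
\]
The curve $p_s=sq_s$ is Lipschitz in $L^2(\nu)$, hence differentiable almost everywhere. Differentiating $\nu(p_s)=s\,\nu(e^{-Wp_s})$ gives
\[
\frac{\dd}{\dd s}\Big(\nu(p_s)+\tfrac12\langle p_s,Wp_s\rangle\Big)=\nu(q_s).
\]
Hence $\log Z(N\nu)=N(Q(\Omega)+\cE)+O(N\eps)$. This is (b), because $\KL(Q\mid\nu)=\nu(\Omega)-Q(\Omega)-2\cE$.

\paragraph{Step 2: linear response.}
Fix $z:\Omega\to[0,1]$ and a bounded $f$. Constants may now depend on $f$. For small $h$ put
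\[
z_h=ze^{hf},\qquad p=zq_z,\qquad U_h=hf+\log q_{z_h}-\log q_z,
\]
so that $z_hq_{z_h}=pe^{U_h}$. The operator $A_zu=W(pu)$ is bounded, self-adjoint and nonnegative on $L^2(p\nu)$, and $A_1=A$. Write $\langle\cdot,\cdot\rangle_p$ for the scalar product of this space. Subtracting the equations for $q_{z_h}$ and $q_z$ gives
\begin{equation}\label{eq:response}
(1+A_z)U_h=hf-A_z\big(e^{U_h}-1-U_h\big).
\end{equation}
By Proposition~\ref{prop:closure}(c), $U_h$ is uniformly bounded and $\|U_h\|=O(h)$. So $(e^{U_h}-1-U_h)/h$ is bounded in $L^2(p\nu)$ and tends to zero in $L^1(p\nu)$. It therefore tends to zero weakly in $L^2(p\nu)$. Pairing \eqref{eq:response} with $(1+A_z)^{-1}f$, we obtain
\[
\nu\big(f(z_hq_{z_h}-p)\big)=\langle f,U_h\rangle_p+O(h^2)=h\,\sigma_z^2+o(h),\qquad\sigma_z^2:=\langle f,(1+A_z)^{-1}f\rangle_p .
\]

\paragraph{Step 3: the central limit theorem.}
Let $\Lambda_N(t)$ be the logarithmic moment generating function of $N^{-1/2}(\omega(f)-N\nu(pf))$ under $\HC[Nz\nu]$. With $h=t/\sqrt N$, Step 2 and Proposition~\ref{prop:closure}(c) give
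\[
\Lambda_N'(t)=\sqrt N\,\nu\big(f(z_h\rho_{z_h}-p)\big)=t\sigma_z^2+o(1)+O(\sqrt N\eps),
\]
locally uniformly in $t$. As $\sqrt N\eps\to0$, the limit law is $\mathcal N(0,\sigma_z^2)$. The case $z\equiv1$ is (c). \qed

\section{Proof of Lemma \ref{lem:sausage} and Proposition \ref{prop:collision}}\label{app:collision}

\paragraph{Notation.}
Under $P\otimes P$, the process $B=w-w'$ is a Brownian motion with generator $\Delta$. Let $S_t=\{x:\min_{s\le t}|x-B_s|\le a\}$. Let $G$ be the Green function of $1-\Delta$. It equals $e^{-|x|}/(4\pi|x|)$ for $d=3$, and $\frac1{2\pi}K_0(|x|)$ for $d=2$, where $K_0$ is the modified Bessel function. Its Fourier transform is $(1+|\xi|^2)^{-1}$. Both $G$ and $g:=G+|\nabla G|$ are integrable and radially decreasing. We write $G(a)$ for the value of $G$ on the sphere of radius $a$. By the choice of $a$,
\begin{equation}\label{eq:Ga}
G(a)=N/\kappa+O(1).
\end{equation}

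\paragraph{Step 1: an exact identity.}
For $|x|>a$, apply It\^o's formula to $G(B_t-x)$ up to the first time at which $x\in S_t$. Since $\Delta G=G$ away from the origin,
\begin{align*}
G(a)\,\one_{x\in S_T\setminus S_0}={}&\one_{x\notin S_0}\,G(x)-\one_{x\notin S_T}\,G(B_T-x)\\
&+\int_0^T\one_{x\notin S_t}\,G(B_t-x)\,\dd t+\int_0^T\one_{x\notin S_t}\,\nabla G(B_t-x)\cdot\dd B_t .
\end{align*}
For $|x|\le a$ both sides vanish. Multiply by $e^{\ii\xi\cdot x}$ and integrate in $x$. The stochastic Fubini theorem applies, because $\nabla G$ is bounded and decays exponentially outside the ball of radius $a$.

In the inner $x$-integrals write $\one_{x\notin S_t}=1-\one_{x\in S_t}$. The terms coming from the constant $1$ add up to
\[
\frac1{1+|\xi|^2}\Big(1-e^{\ii\xi\cdot B_T}+\int_0^Te^{\ii\xi\cdot B_t}\,\dd t+\ii\int_0^Te^{\ii\xi\cdot B_t}\,\xi\cdot\dd B_t\Big)=\int_0^Te^{\ii\xi\cdot B_t}\,\dd t .
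\]
Here we used It\^o's formula in the form
\begin{equation}\label{eq:ito}
|\xi|^2\int_0^Te^{\ii\xi\cdot B_t}\,\dd t=1-e^{\ii\xi\cdot B_T}+\ii\int_0^Te^{\ii\xi\cdot B_t}\,\xi\cdot\dd B_t .
\end{equation}
Each remaining $x$-integral is bounded in modulus by $\int_{S_t}g(B_t-x)\,\dd x$, at the relevant time $t$. By time reversal, this variable has the law of $J_t:=\int_{S_t}g(x)\,\dd x\le J_T$. Also $G(a)|S_0|\le J_T$. The Minkowski and Burkholder--Davis--Gundy inequalities now give, uniformly in $\xi$,
\begin{equation}\label{eq:remainder}
\Big\|G(a)\int_{S_T}e^{\ii\xi\cdot x}\,\dd x-\int_0^Te^{\ii\xi\cdot B_t}\,\dd t\Big\|_{L^4}\le C\|J_T\|_{L^4}.
\end{equation}

\paragraph{Step 2: the remainder.}
Let $M=\sup_x\int g(x+y)\,\PP(y\in S_T)\,\dd y$. The process $J$ is continuous, adapted and nondecreasing, and $J_0\le M$. By the strong Markov property, $\E[J_T-J_\sigma\mid\mathcal F_\sigma]\le M$ for every stopping time $\sigma\le T$. Kac's moment argument, which is induction on the identity
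\[
(J_T-J_\sigma)^n=n\int_\sigma^T(J_T-J_t)^{n-1}\,\dd J_t,
\]
gives $\E[(J_T-J_\sigma)^n\mid\mathcal F_\sigma]\le n!\,M^n$. Hence $\|J_T\|_{L^4}\le CM$.

Optional stopping of $e^{-t}G(B_t-y)$ gives $\PP(y\in S_T)\le e^T\min(1,G(y)/G(a))$. This bound and $g$ are radially decreasing, so the Hardy--Littlewood rearrangement inequality yields
\[
M\le e^T\int g\,\min\big(1,G/G(a)\big)\,\dd y .
\]
For $d=2$ the product $gG$ is integrable, and $M\le C/G(a)\le C/N$. For $d=3$,
\[
M\le Ca+Ca\int_a^\infty e^{-2r}\Big(1+\frac1r\Big)\dd r\le Ca\log\frac1a .
\]
In both cases $M\le C\eps$. Together with \eqref{eq:Ga} and \eqref{eq:remainder}, this proves Lemma~\ref{lem:sausage}.

\paragraph{Step 3: the operator norm.}
The norm of an integral operator on $L^2(P)$ is at most the $L^2(P\otimes P)$ norm of its kernel. Plancherel's theorem and Lemma~\ref{lem:sausage} therefore give $\|\cK-\cW\|_{\mathrm{op}}\le C\eps$ on $L^2(R)$. Since $\psi$ is bounded, the first estimate of Proposition~\ref{prop:collision} follows.

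\paragraph{Step 4: the neighbourhood of one path.}
We claim that
\begin{equation}\label{eq:nbhd}
\big\|NR(\chi_w)\big\|_{L^2(P(\dd w))}\le C,\qquad\big\|N^2\langle\chi_w,\cW\chi_w\rangle_R\big\|_{L^2(P(\dd w))}\le C .
\end{equation}
The first bound follows from the lemma, because $NR(\chi_w)=\int\cK_0(w,w')\,P(\dd w')$.

For the second, put $e_t(w)=e^{\ii\xi\cdot w_t}$. The operator $\cW_\xi=\kappa\int_0^Te_t\otimes\bar e_t\,\dd t$ has the same norm as the integral operator on $L^2[0,T]$ with the Gram kernel $\kappa e^{-|\xi|^2|t-s|/2}$. Using Schur's test for this kernel, and \eqref{eq:ito} for the $L^4$ norm, we get
\[
\|\cW_\xi\|_{\mathrm{op}}\le\frac C{1+|\xi|^2},\qquad\|\cW_\xi\|^2_{L^4(P\otimes P)}\le\frac C{1+|\xi|^2}.
\]
Let $u_\xi(w)=\int|\cK_\xi(w,w')|^2\,P(\dd w')$. By Jensen's inequality and the lemma,
\[
\|u_\xi\|_{L^2(P)}\le C\big((1+|\xi|^2)^{-1}+\eps^2\big).
\]
The Fourier transform of $x'\mapsto N\chi_w(x'+w')$ is $\overline{\cK_\xi(w,w')}$. By Plancherel's theorem,
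\[
N^2\langle\chi_w,\cW\chi_w\rangle_R\le C\int\frac{u_\xi(w)}{1+|\xi|^2}\,\dd\xi,\qquad\int u_\xi(w)\,\dd\xi=(2\pi)^dN^2R(\chi_w).
\]
The frequencies $|\xi|>\sqrt N$ contribute at most $CNR(\chi_w)$ to the first integral. The contribution of the others has $L^2(P)$ norm at most
\[
C\int_{|\xi|\le\sqrt N}\Big(\frac1{(1+|\xi|^2)^2}+\frac{\eps^2}{1+|\xi|^2}\Big)\dd\xi\le C\big(1+\eps^2\sqrt N\big)\le C,
\]
because $d\le3$. This proves \eqref{eq:nbhd}.

\paragraph{Step 5: conclusion.}
Let $\gamma=x+w$. Both $\cK$ and $\cW$ preserve nonnegative functions and commute with translations, and $\psi$ is bounded. By Step 3,
\[
\tau(\gamma)\le CN\langle\chi_w,\cK\chi_w\rangle_R\le CN\langle\chi_w,\cW\chi_w\rangle_R+C\eps NR(\chi_w).
\]
Since $\cW^2\le\kappa T\,\cW$ as quadratic forms,
\[
\|W\chi_\gamma\|^2\le C\|\cW\chi_w\|^2_{L^2(R)}\le C\langle\chi_w,\cW\chi_w\rangle_R .
\]
The $w$-marginal of $\nu$ is at most $\|\bar\varphi_T\|_{L^1}\|\varphi_T\|_\infty\,P$. The last two estimates of Proposition~\ref{prop:collision} now follow from \eqref{eq:nbhd}. \qed

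\section{Proof of Proposition \ref{prop:abstract}}\label{app:abstract}

\paragraph{Step 1: the Bochner identity.}
This step follows \cite{BCDP,KKO}. On admissible configurations consider the birth-and-death generator
\[
LF(\omega)=\int r_\gamma(\omega)D_\gamma F(\omega)\,\lambda(\dd\gamma)-\sum_{\gamma\in\omega}D_\gamma F(\omega-\gamma).
\]
We apply it to functions of polynomial growth in $\omega(E)$, a variable that has all moments. By \eqref{eq:GNZ}, $-\E[F_1LF_2]=\cD(F_1,F_2)$, the bilinear form associated with $\cD$. We have $r_{\gamma'}(\omega+\gamma)=r_{\gamma'}(\omega)\one_{\gamma\not\sim\gamma'}$. When $r_\gamma(\omega)=1$, it follows that
\begin{align*}
-D_\gamma LF(\omega)={}&D_\gamma F(\omega)+\sum_{\gamma'\in\omega}D_\gamma D_{\gamma'}F(\omega-\gamma')\\
&-\int_{\gamma'\not\sim\gamma}r_{\gamma'}\,D_\gamma D_{\gamma'}F(\omega)\,\lambda(\dd\gamma')+\int_{\gamma'\sim\gamma}r_{\gamma'}\,D_{\gamma'}F(\omega)\,\lambda(\dd\gamma').
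\end{align*}
Multiply by $r_\gamma D_\gamma F$, integrate, and apply \eqref{eq:GNZ} to the sum. The two middle terms combine into a square, and we obtain
\begin{equation}\label{eq:bochner}
\begin{split}
\E(LF)^2=\cD(F)&+\E\iint_{\gamma\not\sim\gamma'}r_\gamma r_{\gamma'}\,(D_\gamma D_{\gamma'}F)^2\,\dd\lambda^{\otimes2}\\
&+\E\iint_{\gamma\sim\gamma'}(r_\gamma D_\gamma F)(r_{\gamma'}D_{\gamma'}F)\,\dd\lambda^{\otimes2}.
\end{split}
\end{equation}
By \eqref{eq:positive} with $u(\gamma)=r_\gamma D_\gamma F$, this gives $\E(LF)^2\ge(1-\delta)\cD(F)$.

\paragraph{Step 2: the Poincar\'e inequality.}
In the process generated by $L$, points are proposed with intensity $\lambda$, are accepted if the result is admissible, and live for an exponential time. It does not explode, and $\HC[\lambda]$ is reversible for it. Drive two copies by the same proposals and lifetimes. Both are dominated by one infinite-server queue, so they coincide from the time at which that queue first empties.

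For bounded $F$, the functions $F_t=e^{tL}F$ therefore converge boundedly to $\E F$. The bound $|LF_t|\le2\|F\|_\infty(\lambda(E)+\omega(E))$ allows us to differentiate under the expectation:
\[
\frac{\dd}{\dd t}\Var F_t=-2\cD(F_t),\qquad\frac{\dd}{\dd t}\cD(F_t)=-2\,\E(LF_t)^2\le-2(1-\delta)\cD(F_t).
\]
Hence $\Var F=2\int_0^\infty\cD(F_t)\,\dd t\le\cD(F)/(1-\delta)$. Truncation does not increase $\cD$, so (a) extends to square integrable $F$.

\paragraph{Step 3: the variance of a count.}
For $s\in[0,1]$, let $\lambda_s$ equal $s\lambda$ on $\Gamma$ and $\lambda$ elsewhere. It satisfies \eqref{eq:positive}, because its density with respect to $\lambda$ lies in $[0,1]$. Let $n(s)$ and $v(s)$ be the mean and variance of $F=\omega(\Gamma)$ under $\HC[\lambda_s]$. For this gas $\cD(F)=n(s)$, and \eqref{eq:bochner} gives $\E(LF)^2\le n(s)+s^2\Delta_\Gamma$. Therefore
\[
2n(s)=-2\,\E[(F-\E F)\,LF]\le v(s)+n(s)+s^2\Delta_\Gamma .
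\]
Together with (a), this yields
\begin{equation}\label{eq:count}
-s^2\Delta_\Gamma\le v(s)-n(s)\le\frac\delta{1-\delta}\,n(s).
\end{equation}

\paragraph{Step 4: the void probability.}
Let $\ell(s)=\frac{\dd}{\dd s}\log Z(\lambda_s)=n(s)/s$. Then
\[
-\log\PP\big(\omega(\Gamma)=0\big)=\int_0^1\ell(s)\,\dd s,\qquad s^2\ell'(s)=v(s)-n(s).
\]
By \eqref{eq:count}, $-\Delta_\Gamma\le\ell'(s)\le\frac\delta{1-\delta}\,\ell(s)/s$. Integrating from $s$ to $1$ gives
\[
\ell(1)\,s^{\delta/(1-\delta)}\le\ell(s)\le\ell(1)+(1-s)\Delta_\Gamma .
\]
Since $\ell(1)=\E\,\omega(\Gamma)$, integration over $[0,1]$ proves (b). \qed

\section{Proof of Proposition \ref{prop:closure}}\label{app:closure}

\paragraph{Step 1: the approximate equation.}
Apply Proposition~\ref{prop:abstract}(b) with $\lambda=Nz\nu$ and $\Gamma=\{\cdot\sim\gamma\}$. The void probability is $\rho_z(\gamma)$. The mean count is $K(z\rho_z)(\gamma)$ by \eqref{eq:GNZ}, and $\Delta_\Gamma\le4\tau(\gamma)$. Thus
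\[
|\log\rho_z+K(z\rho_z)|\le\delta\,K(z\rho_z)+2\tau .
\]
Since $\|z\rho_z\|\le C$, part (a) follows from \eqref{eq:delta} and Proposition~\ref{prop:collision}.

\paragraph{Step 2: stability.}
Let $e=\log p-\log q+W(z(p-q))$. On $(0,1]$ we have $|p-q|\le|\log p-\log q|$. Pair $e$ with $z(p-q)$ and use $W\ge0$ to get
\[
\int z(p-q)^2\,\dd\nu\le\int z(p-q)(\log p-\log q)\,\dd\nu\le\langle z(p-q),e\rangle .
\]
As $z\le2$, this gives $\|z(p-q)\|\le2\|e\|$. Hence $\|\log p-\log q\|\le(1+2\|W\|_{\mathrm{op}})\|e\|$, which is (b).

\paragraph{Step 3: the limit equation.}
Fix $z$ and let $N$ vary. The operator $W$ does not depend on $N$, so (a) and (b) show that the functions $\log\rho_z$ form a Cauchy family in $L^2(\nu)$ as $N\to\infty$. The limit $\log q_z$ solves $\log q_z+W(zq_z)=0$. It is bounded by $C$ because $W$ is bounded on $L^\infty$. Uniqueness and the first estimate in (c) follow from (a) and (b). The second estimate follows from (b) and the identity $\log q_{z'}+W(zq_{z'})=W((z-z')q_{z'})$.

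\paragraph{Step 4: identification of the bridge.}
Given a bounded measurable $m\ge0$, the two equations \eqref{eq:GP} are linear, and their bounded mild solutions are given by the Feynman--Kac formula:
\begin{align*}
\varphi(t,x)&=\int\varphi_T(x+w_{T-t})\exp\Big(-\kappa\int_t^Tm(s,x+w_{s-t})\,\dd s\Big)P(\dd w),\\
\bar\varphi(T-t,x)&=\int\bar\varphi_T(x+w_t)\exp\Big(-\kappa\int_0^tm(s,x+w_{t-s})\,\dd s\Big)P(\dd w).
\end{align*}
Under $R$, the point $\gamma_t$ is distributed according to Lebesgue measure. Given $\gamma_t$, the future and the reversed past are independent Brownian motions. So $\varphi(t,\cdot)\bar\varphi(T-t,\cdot)$ is the density of the time-$t$ marginal of $e^{-V}\nu$, where $V=\kappa\int_0^Tm(t,\gamma_t)\,\dd t$.

Take $m(t,\cdot)=m_t^{\psi q_1}$. Then $V=Wq_1$ and $e^{-V}=q_1$, so $m(t,\cdot)=\varphi(t,\cdot)\bar\varphi(T-t,\cdot)$ almost everywhere. This gives a solution of the nonlinear system. Conversely, every bounded nonnegative mild solution satisfies $V=W(e^{-V})$, and hence $e^{-V}=q_1$ $\nu$-almost everywhere. This determines $m$ almost everywhere, and then $\varphi$ and $\bar\varphi$. We have proved (d) and the well-posedness of \eqref{eq:GP}. \qed

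\end{document}
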